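\documentclass[draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm,mathtools,bm}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Ph}{\hat{\mathbb{P}}}
\newcommand{\W}{\mathbb{W}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\be}{\boldsymbol{\epsilon}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\newcommand{\pprior}{p_{\mathrm{prior}}}
\newcommand{\pdet}{\hat p^{\mathrm{det}}_{G,0}}

\begin{document}

\title{A Short Proof of the Gaussian Extremal Property in Generative Diffusion Models}
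\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Sun, Poor and Zhang: among all sources with a given covariance, the Gaussian source minimizes the Kullback-Leibler (KL) divergence between the exact reverse process of a diffusion model and its piecewise approximation. The original proof expands this divergence for small steps by means of Girsanov's theorem and It\^o calculus. We instead condition on the state at the start of each step, which turns the sampler into a shifted Brownian motion. The maximum entropy principle then bounds the cost of the step from below by an increasing function of the covariance of the denoiser, and that covariance is smallest for the Gaussian source. No derivative of the denoiser and no remainder term appears. The theorem therefore holds for every time discretization and every source with finite second moments, and the minimum has a closed form. We also include a brief derivation of the tangent laws obtained by the same authors.
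\end{abstract}

\section{Introduction}

Diffusion models (DMs)~\cite{sohl,ho,songsde} generate data by reversing a process that gradually adds Gaussian noise to a source. A sampler can evaluate its denoiser only finitely many times, so it departs from the exact reverse process even when the denoiser is optimal. The size of this departure depends on the noise schedule, on the time discretization, and on the source.

Gaussian sources make these dependences computable. Sabour, Fidler and Kreis~\cite{ays} found the optimal grid of the deterministic sampler for an isotropic Gaussian source, and schedule design for Gaussian sources has been developed further in~\cite{benita,hurault,becker}. Sun, Poor and Zhang~\cite{spz} derived tangent laws for the noise schedule, and connected the Gaussian setting to general sources through the extremal property
\begin{equation}\label{eq:intro}
\KL(\Q\,\|\,\Ph)\ \ge\ \KL(\Q_G\,\|\,\Ph_G)\ \ge\ \KL(q_{G,0}\,\|\,\hat p_{G,0}),
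\end{equation}
stated for sufficiently fine discretizations~\cite[Theorem~3]{spz}. Here $\Q$ and $\Ph$ are the path measures of the exact reverse process and its piecewise approximation. The subscript $G$ refers to the Gaussian source with the same covariance, and the last divergence compares marginals at time $0$. The proof in~\cite{spz}, which is the only one we know of, applies Girsanov's theorem, expands the denoiser by It\^o's formula, and estimates the drift and cross terms. It then bounds the leading term, which involves the Hessian of the log-density, by Jensen's inequality and the Cram\'er-Rao bound (CRB). It assumes Novikov's condition, a Lipschitz condition on the mean squared Jacobian of the denoiser, and a moment bound on the It\^o drift.

For general sources, most work on the discretization error concerns upper bounds. One line uses Girsanov's theorem~\cite{chen}, together with differential identities for the score along the diffusion~\cite{benton,conforti}. Closest to our method is the work of Reeves and Pfister~\cite[Lemma~2]{rp}, who write the KL error of a discrete-time sampler exactly in terms of mutual information and mean squared errors, and then bound it from above by the I-MMSE relation. Related one-step analyses appear in~\cite{ccdr,akhtar,wainwright}.

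In this paper, we prove~\eqref{eq:intro} one step at a time, with no asymptotics. We start from a path-space analogue of the Reeves--Pfister identity. We bound its mutual information term by maximum entropy, and observe that the result is an increasing function of a single matrix, the covariance of the denoiser at the start of the step. This monotonicity replaces the It\^o expansion, the remainder estimates, the Hessian and all three regularity assumptions. The only change of measure needed is the Cameron--Martin formula for a deterministic shift. From~\cite{spz} we keep the CRB, which we prove in one line, and the treatment of the prior term and of the second inequality in~\eqref{eq:intro}. No result of~\cite{spz} is assumed.

Section~\ref{sec:pre} fixes the model and lists the standard facts that we use. Section~\ref{sec:gauss} treats the other two theorems of~\cite{spz}, the tangent laws, for which we only shorten known arguments. Section~\ref{sec:main} contains the proof of~\eqref{eq:intro} and can be read directly after Section~\ref{sec:pre}. Section~\ref{sec:con} concludes.

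\textit{Notation:} Logarithms are natural, and a dot denotes a derivative. We write $h(\cdot)$ for differential entropy, $I(\cdot\,;\cdot)$ for mutual information, and $\mathbf{A}\succeq\mathbf{A}'$ when $\mathbf{A}-\mathbf{A}'$ is positive semidefinite. Hats mark objects produced by a sampler. Divergences take values in $[0,\infty]$.

\section{Preliminaries}\label{sec:pre}

\subsection{Basics of Diffusion Models}

The source $\bs\in\mathbb{R}^L$ has zero mean and covariance $\bS$, with eigenvalues $\mu_1,\dots,\mu_L>0$. It need not have a density. For $t\in[0,1]$, let $q_t$ be the law of
\[
\bx_t=\alpha_t\bs+\sigma_t\bz,\qquad \bz\sim\mathcal{N}(\mathbf{0},\bI)\ \text{independent of }\bs .
\]
The noise-to-signal ratio $\eta_t\coloneqq\sigma_t/\alpha_t$ is continuous and strictly increasing, and we put $v(t)\coloneqq\eta_t^2$. We allow both $\sigma_0=0$ and $\sigma_0>0$. The optimal denoiser is $\be^*(\bx,t)\coloneqq\E[\bz\mid\bx_t=\bx]$. For the Gaussian source $\mathcal{N}(\mathbf{0},\bS)$ it is linear:
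\begin{equation}\label{eq:linear}
\be_G^*(\bx,t)=\sigma_t(\alpha_t^2\bS+\sigma_t^2\bI)^{-1}\bx .
\end{equation}

Fix a grid $0=t_0<\dots<t_N=1$ and write $v_j\coloneqq v(t_j)$. Samplers start at time $1$ from $\pprior=\mathcal{N}(\mathbf{0},c^2\bI)$, where $c>0$. The variance-preserving (VP) setting has $\alpha_t^2+\sigma_t^2=1$ and $c=1$. The variance-exploding (VE) setting has $\alpha_t=1$ and $c=\sigma_1$.

\subsection{Stochastic Differential Equation Formulation}\label{sub:sde}

Let $\alpha_t>0$ and $v(t)$ be absolutely continuous on $[0,1]$, and set $f_t=\dot\alpha_t/\alpha_t$ and $g_t^2=\alpha_t^2\dot v(t)$. The forward stochastic differential equation (SDE) $\dd\bx_t=f_t\bx_t\,\dd t+g_t\,\dd\mathbf{w}_t$ is solved by
\[
\bx_t=\alpha_t\by_{v(t)},\qquad \by_v\coloneqq\bs+\bB_v,
\]
where $\bB$ is a standard Brownian motion independent of $\bs$. Let $\Q$ be the law of this path.\footnote{The condition $\alpha_1>0$ is needed for the path measures to exist. If $\alpha_1=0<\sigma_1$, then $\bx_t=\alpha_t\bs+\sigma_t\bB_{v(t)}/\sqrt{v(t)}$ has no limit as $t\to1$, by the law of the iterated logarithm.} As in~\cite{spz}, it is the path measure of the exact reverse process, which is the forward process read backward in time~\cite{anderson}. The piecewise approximation runs backward from $\hat\bx_1\sim\pprior$ according to
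\begin{equation}\label{eq:sde}
\dd\hat\bx_t=\Big[f_t\hat\bx_t+\frac{g_t^2}{\sigma_t}\,\be^*(\hat\bx_{t_j},t_j)\Big]\dd t+g_t\,\dd\bar{\mathbf{w}}_t,\qquad t\in(t_{j-1},t_j],
\end{equation}
where $\bar{\mathbf{w}}$ is a Brownian motion in reverse time. Its path measure is $\Ph$, and its marginal at time $0$ is $\hat p_0$. After division by $\alpha_t$ and in the clock $v$, equation~\eqref{eq:sde} reads $\dd\hat\by_v=v^{-1/2}\be^*(\hat\bx_{t_j},t_j)\,\dd v+\dd\bar{\mathbf{w}}_v$.

We describe the $j$-th step of a path by its normalized backward increment
\[
\bo_j(a)\coloneqq\frac{\by_{v_j}-\by_{(1-a)v_j}}{\sqrt{v_j}},\qquad 0\le a\le\tau_j\coloneqq1-\frac{v_{j-1}}{v_j}.
\]
The two measures then have the following descriptions.
\begin{itemize}
\item[(Q)] Under $\Q$, the process $\bo_j$ is a standard Brownian motion independent of $\by_{v_{j-1}}$, and $\by_{v_j}=\by_{v_{j-1}}+\sqrt{v_j}\,\bo_j(\tau_j)$.
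\item[(P)] Under $\Ph$, given the path on $[t_j,1]$, the process $\bo_j$ is a standard Brownian motion with the deterministic drift $\varphi(a)\be^*(\bx_{t_j},t_j)$, where $\varphi(a)\coloneqq(1-a)^{-1/2}$.
\end{itemize}

\subsection{Standard Facts}

Besides the chain rule and the data processing inequality for the KL divergence~\cite{dupuis}, we use two classical results.

\textit{Cameron--Martin formula}~\cite{cm}. Let $\W$ be the law of standard Brownian motion in $\mathbb{R}^L$ on $[0,\tau]$, let $\varphi\in C^1[0,\tau]$, and let $\mathbf{e}\in\mathbb{R}^L$. The law of Brownian motion with drift $\varphi(a)\mathbf{e}$ is equivalent to $\W$, with log-density
\begin{equation}\label{eq:cm}
\mathbf{e}^\top\!\int_0^\tau\varphi\,\dd\bo-\frac{\|\mathbf{e}\|^2}{2}\int_0^\tau\varphi^2\,\dd a .
\end{equation}
Here $\int_0^\tau\varphi\,\dd\bo=\varphi(\tau)\bo(\tau)-\int_0^\tau\dot\varphi\,\bo\,\dd a$ is an ordinary linear functional of the path.

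\textit{Maximum entropy}~\cite[Theorem~8.6.5]{ct}. A random vector with covariance $\mathbf{C}$ has differential entropy at most $\frac12\log\det(2\pi e\,\mathbf{C})$, with equality when it is Gaussian.

\section{Terminal Distribution Analysis under Gaussian Source}\label{sec:gauss}

This section concerns the Gaussian source and the deterministic sampler~\cite{ddim}
\begin{equation}\label{eq:ddim}
\hat\bx_{t_{j-1}}=\frac{\alpha_{t_{j-1}}}{\alpha_{t_j}}\hat\bx_{t_j}+\Big(\sigma_{t_{j-1}}-\frac{\alpha_{t_{j-1}}}{\alpha_{t_j}}\sigma_{t_j}\Big)\be_G^*(\hat\bx_{t_j},t_j),
\end{equation}
whose output law we call $\pdet$. The eigenmodes of $\bS$ evolve separately, so each may have its own schedule. In this section $\alpha_1=0$ is allowed, with~\eqref{eq:ddim} extended by continuity. For the $\ell$-th mode, introduce polar coordinates
\[
(\alpha_t\sqrt{\mu_\ell},\ \sigma_t)=R_\ell(t)\,(\cos\vartheta_\ell(t),\ \sin\vartheta_\ell(t)),\qquad \tan\vartheta_\ell=\eta/\sqrt{\mu_\ell}.
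\]
This angle is the one in~\cite[Theorem~3.1]{ays} and, up to a constant factor, the substitution used in~\cite{spz}. For an angular form of the sampler, see also~\cite[Appendix~D]{salimans}.

\subsection{KL Divergence and Its Dominant Term}

\begin{proposition}[Terminal KL Divergence]\label{prop:terminal}
Put $\beta_\ell\coloneqq R_\ell(1)^2/c^2$ and $S_\ell\coloneqq-\sum_{j}\log\cos^2\big(\vartheta_\ell(t_j)-\vartheta_\ell(t_{j-1})\big)$. Then
\begin{equation}\label{eq:terminal}
\KL(q_{G,0}\,\|\,\pdet)=\frac12\sum_{\ell=1}^L\big(\beta_\ell e^{S_\ell}-1-\log\beta_\ell-S_\ell\big).
\end{equation}
\end{proposition}
\begin{proof}
By~\eqref{eq:linear}, step $j$ multiplies the $\ell$-th mode by
\[
\frac{\alpha_{t_{j-1}}\alpha_{t_j}\mu_\ell+\sigma_{t_{j-1}}\sigma_{t_j}}{\alpha_{t_j}^2\mu_\ell+\sigma_{t_j}^2}
=\frac{R_\ell(t_{j-1})}{R_\ell(t_j)}\cos\big(\vartheta_\ell(t_j)-\vartheta_\ell(t_{j-1})\big).
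\]
The radii telescope, so the target variance $R_\ell(0)^2$ is $\beta_\ell e^{S_\ell}$ times the generated variance. The formula for the divergence between centered Gaussians gives~\eqref{eq:terminal}.
\end{proof}

Suppose that $\beta_\ell=1$, $\vartheta_\ell\in C^2[0,1]$ and $t_j=j/N$. Since $-\log\cos^2x=x^2+\mathcal{O}(x^4)$, we have $S_\ell=N^{-1}\int_0^1\dot\vartheta_\ell^2\,\dd t+\mathcal{O}(N^{-2})$. Hence~\eqref{eq:terminal} equals $N^{-2}\sum_\ell E_\ell^2+\mathcal{O}(N^{-3})$, where
\[
E_\ell\coloneqq-\frac12\int_0^1\dot\vartheta_\ell^2\,\dd t=-\frac{\mu_\ell}{2}\int_0^1\Big(\frac{\alpha_t\dot\sigma_t-\sigma_t\dot\alpha_t}{\alpha_t^2\mu_\ell+\sigma_t^2}\Big)^2\dd t .
\]
The sum $\sum_\ell E_\ell^2$ is the objective minimized in~\cite{spz}.

\subsection{Tangent Law}

\begin{theorem}[Tangent Laws {\cite[Theorems~1 and~2]{spz}}]\label{thm:tan}
Consider locally absolutely continuous noise-to-signal ratios that increase from $0$ at $t=0$ to $\infty$ at $t=1$.
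\begin{enumerate}
\item If each mode has its own ratio $\eta_\ell$, then $\sum_\ell E_\ell^2\ge\pi^4L/64$. Equality holds if and only if $\eta_\ell(t)=\sqrt{\mu_\ell}\tan(\pi t/2)$ for all $\ell$.
\item If all modes share the ratio $\sqrt\gamma\tan(\pi t/2)$, then $E_\ell=-\frac{\pi^2}{16}\big(\sqrt{\mu_\ell/\gamma}+\sqrt{\gamma/\mu_\ell}\big)$. The unique minimizer of $\sum_\ell E_\ell^2$ is $\gamma^\star=\sqrt{\tr\bS/\tr(\bS^{-1})}$.
\end{enumerate}
\end{theorem}
\begin{proof}
The angle runs from $0$ to $\pi/2$, so $-2E_\ell=\pi^2/4+\int_0^1(\dot\vartheta_\ell-\pi/2)^2\,\dd t$. This proves the first part.

For the second, differentiate $\tan\vartheta_\ell=r\tan(\pi t/2)$, where $r=\sqrt{\gamma/\mu_\ell}$, to get $\dot\vartheta_\ell=\frac\pi2(r\cos^2\vartheta_\ell+r^{-1}\sin^2\vartheta_\ell)$. Then
\[
-2E_\ell=\int_0^{\pi/2}\dot\vartheta_\ell\,\dd\vartheta_\ell=\frac{\pi^2}{8}\Big(r+\frac1r\Big),\qquad
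\sum_\ell E_\ell^2=\frac{\pi^4}{256}\Big(\frac{\tr\bS}{\gamma}+\gamma\tr(\bS^{-1})+2L\Big).
\]
The two terms containing $\gamma$ have a constant product, so their sum is least exactly when they are equal.
\end{proof}

\section{Extremal Property of the Gaussian Setting}\label{sec:main}

We return to an arbitrary source and to the path measures of Section~\ref{sub:sde}. The cost of the $j$-th step is
\[
D_j\coloneqq\E_{\Q}\Big[\KL\big(\Q(\bo_j\in\cdot\mid\by_{v_j})\,\big\|\,\Ph(\bo_j\in\cdot\mid\by_{v_j})\big)\Big].
\]
For $0<\tau<1$ and $0\le k\le1$, define
\begin{equation}\label{eq:psi}
\Psi_\tau(k)\coloneqq\frac12\big[-\log(1-\tau k)-\tau k\big]+\frac k2\int_0^\tau(\varphi-1)^2\,\dd a .
\end{equation}
Both terms are nonnegative and increasing in $k$.

\begin{proposition}[One-Step Bound]\label{prop:step}
If $v_{j-1}>0$, then
\[
D_j\ \ge\ \sum_{\ell=1}^L\Psi_{\tau_j}\Big(\frac{v_j}{\mu_\ell+v_j}\Big),
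\]
with equality for the Gaussian source.
\end{proposition}

\begin{proof}
We drop the index $j$, so that $v=v_j$ and $\tau=\tau_j<1$. All expectations refer to the forward process. Put
\[
\bz\coloneqq\bB_v/\sqrt v,\qquad \by\coloneqq\bs+\sqrt v\,\bz,\qquad \be\coloneqq\E[\bz\mid\by],\qquad \bK\coloneqq\E[\be\be^\top]\preceq\bI .
\]
Thus $\be$ is the value of the denoiser that is frozen during the step. The vectors $\bo(a)$ and $\bz$ are jointly Gaussian with cross-covariance $a\bI$, and are independent of $\bs$. Hence $\bo(a)-a\bz$ is independent of $(\bs,\bz)$, and
\begin{equation}\label{eq:mean}
\E[\bo(a)\mid\by]=a\be .
\end{equation}

First, we compute $D_j$ by referring both conditional laws to $\W$. By (Q), $\W$ is the unconditional law of $\bo$, so the mean divergence of $\Q(\bo\in\cdot\mid\by)$ from $\W$ is $I(\bo;\by)$. By (P), the log-density of $\Ph(\bo\in\cdot\mid\by)$ is~\eqref{eq:cm} with $\mathbf{e}=\be$, which is integrable by the Cauchy-Schwarz inequality. By~\eqref{eq:mean} and linearity, $\E[\int_0^\tau\varphi\,\dd\bo\mid\by]=\be\int_0^\tau\varphi\,\dd a$. Therefore
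\begin{equation}\label{eq:identity}
D_j=I(\bo;\by)-\tr\bK\int_0^\tau\Big(\varphi-\frac{\varphi^2}{2}\Big)\dd a
=I(\bo;\by)-\frac\tau2\tr\bK+\frac{\tr\bK}{2}\int_0^\tau(\varphi-1)^2\,\dd a .
\end{equation}

Next, we bound the mutual information. By (Q), $\bo\to\bo(\tau)\to\by$ is a Markov chain, so $I(\bo;\by)=I(\bo(\tau);\by)$. We have $\bo(\tau)\sim\mathcal{N}(\mathbf{0},\tau\bI)$, and by~\eqref{eq:mean} the residual $\bo(\tau)-\tau\be$ has covariance $\tau\bI-\tau^2\bK$. Dropping the conditioning and applying maximum entropy gives
\begin{equation}\label{eq:logdet}
I(\bo;\by)=h\big(\bo(\tau)\big)-h\big(\bo(\tau)-\tau\be\mid\by\big)\ \ge\ -\frac12\log\det(\bI-\tau\bK).
\end{equation}
Together, \eqref{eq:identity} and~\eqref{eq:logdet} say that $D_j\ge\sum_\ell\Psi_\tau(k_\ell)$, where $k_1,\dots,k_L$ are the eigenvalues of $\bK$.

Finally, let $\mathbf{C}\coloneqq\E[\by\by^\top]=\bS+v\bI$. Since $\E[\be\by^\top]=\E[\bz\by^\top]=\sqrt v\,\bI$,
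\begin{equation}\label{eq:crb}
\bK-v\mathbf{C}^{-1}=\operatorname{Cov}\big(\be-\sqrt v\,\mathbf{C}^{-1}\by\big)\succeq\mathbf{0}.
\end{equation}
(This is the CRB, since $\bK/v$ is the Fisher information matrix of $\by$.) By the min-max principle, the ordered eigenvalues of $\bK$ dominate those of $v\mathbf{C}^{-1}$, which are $v/(\mu_\ell+v)$. As $\Psi_\tau$ is increasing, the bound follows.

For the Gaussian source, $\be=\sqrt v\,\mathbf{C}^{-1}\by$, and the residual is Gaussian and independent of $\by$. So \eqref{eq:logdet} and~\eqref{eq:crb} are both equalities.
\end{proof}

Summing over the steps gives~\cite[Theorem~3]{spz}, without the restriction to fine grids.

\begin{theorem}[Extremal Property]\label{thm:main}
For every zero-mean source with covariance $\bS$ and every grid, under optimal denoising,
\begin{equation}\label{eq:main}
\KL(\Q\,\|\,\Ph)\ \ge\ \KL(\Q_G\,\|\,\Ph_G)\ \ge\ \KL(q_{G,0}\,\|\,\hat p_{G,0}).
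\end{equation}
If $\sigma_0>0$, the first inequality is strict unless the source is Gaussian, and
\begin{equation}\label{eq:value}
\KL(\Q_G\,\|\,\Ph_G)=\KL(q_{G,1}\,\|\,\pprior)+\sum_{j=1}^N\sum_{\ell=1}^L\Psi_{\tau_j}\Big(\frac{v_j}{\mu_\ell+v_j}\Big).
\end{equation}
If $\sigma_0=0$, both path-space divergences are infinite.
\end{theorem}

\begin{proof}
The second inequality in~\eqref{eq:main} is data processing, applied to the value of the path at time $0$.

Let $\sigma_0>0$. A path is in one-to-one correspondence with $(\bx_1,\bo_N,\dots,\bo_1)$. Under either measure, the law of $\bo_j$ given the path on $[t_j,1]$ depends only on $\by_{v_j}$: for $\Q$ this is the Markov property, and for $\Ph$ it is (P). The chain rule gives
\[
\KL(\Q\,\|\,\Ph)=\KL(q_1\,\|\,\pprior)+\sum_{j=1}^ND_j .
\]
The function $\log(q_{G,1}/\pprior)$ is quadratic, so it has the same mean under $q_1$ and $q_{G,1}$. Hence
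\[
\KL(q_1\,\|\,\pprior)=\KL(q_1\,\|\,q_{G,1})+\KL(q_{G,1}\,\|\,\pprior).
\]
Proposition~\ref{prop:step} now yields~\eqref{eq:value} and
\[
\KL(\Q\,\|\,\Ph)\ \ge\ \KL(\Q_G\,\|\,\Ph_G)+\KL(q_1\,\|\,q_{G,1}).
\]
If the last term vanishes, then $q_1=q_{G,1}$. Dividing by the characteristic function of $\sigma_1\bz$ then shows that the source is Gaussian.

Let $\sigma_0=0$. Restrict both path measures to $v\ge(1-\tau)v_1$, where $0<\tau<1$. This cannot increase the divergence, and it produces the previous case with $\tau_1=\tau$. So for every source, $\KL(\Q\,\|\,\Ph)\ge\Psi_\tau\big(v_1/(\mu_1+v_1)\big)$. The right side tends to infinity as $\tau\to1$, because $\int_0^1(\varphi-1)^2\,\dd a=\infty$.
\end{proof}

The two terms of~\eqref{eq:psi} correspond to two errors of the sampler. It injects noise with covariance $\tau\bI$, whereas the true step has average conditional covariance $\tau\bI-\tau^2\bK$. It also moves with velocity $\varphi\be$, whereas by~\eqref{eq:mean} the true conditional mean moves with velocity $\be$. Both errors grow with $\bK$, and $\bK$ is smallest when no estimator of the noise improves on the linear one. For small steps, $\Psi_\tau(k)=\tau^2k^2/4+\mathcal{O}(\tau^3)$, which recovers the Gaussian leading term in~\cite{spz}.

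In~\eqref{eq:main}, as in the proof given in~\cite{spz}, $\hat p_{G,0}$ is the marginal of $\Ph_G$. That paper uses the same symbol for the output $\pdet$ of the deterministic sampler, which is in general a different law. The Appendix shows that~\eqref{eq:main} also holds with $\pdet$ when $\sigma_0=0$, and on fine grids when the terminal noise is large enough. It also shows that this version can fail otherwise.

\section{Conclusion}\label{sec:con}

The Gaussian source is extremal in each sampling step separately, whatever the length of the step. The cost of a step is at least an increasing function of the covariance of the denoiser. The Gaussian source both attains this bound and minimizes that covariance. Since the argument uses the denoiser only at the grid points, it requires neither smoothness assumptions nor a limit of fine grids.

\appendix[Comparison with the Deterministic Sampler]

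This appendix is not needed for Theorem~\ref{thm:main}. It examines the inequality
\begin{equation}\label{eq:det}
\KL(\Q_G\,\|\,\Ph_G)\ \ge\ \KL(q_{G,0}\,\|\,\pdet).
\end{equation}
If $\sigma_0=0$, then~\eqref{eq:det} holds on every grid, since its left side is infinite.

\begin{proposition}
Fix a VP or VE schedule with $\sigma_0>0$. If $v_0v_N>2\max_\ell\mu_\ell^2$, then~\eqref{eq:det} holds on all sufficiently fine grids. In the VE setting with $L=1$ and $\mu_1^2>2v_N^2$, it fails on all sufficiently fine grids.
\end{proposition}

\begin{proof}
Subtract $\KL(q_{G,1}\,\|\,\pprior)=\frac12\sum_\ell(\beta_\ell-1-\log\beta_\ell)$ from both sides. Fix a mode and drop the index $\ell$. Put
\[
b_j\coloneqq\frac{v_j-v_{j-1}}{\mu+v_j}=\tau_j\,\frac{v_j}{\mu+v_j},\qquad T\coloneqq\sum_{j=1}^Nb_j^2 .
\]
As the mesh tends to zero, so do $\max_j\tau_j$ and $T$. Moreover $\tau_j\le(1+\mu/v_0)\,b_j$. By~\eqref{eq:value} and the expansion of $\Psi_\tau$, the mode contributes $(\frac14+o(1))\,T$ to the left side.

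Write $\eta_j=\sqrt{v_j}$ and $\Delta_j=\vartheta(t_j)-\vartheta(t_{j-1})$. Using $\eta_j-\eta_{j-1}=b_j(\mu+v_j)/(\eta_j+\eta_{j-1})$, we get
\[
\sin\Delta_j=\frac{\sqrt\mu\,(\eta_j-\eta_{j-1})}{\sqrt{(\mu+v_j)(\mu+v_{j-1})}}\ge\frac{\sqrt\mu\,b_j}{2\eta_N},\qquad
\tan\Delta_j=\frac{\sqrt\mu\,(\eta_j-\eta_{j-1})}{\mu+\eta_j\eta_{j-1}}\le\frac{\sqrt\mu\,b_j}{\eta_0}.
\]
The last step uses $(\eta_j+\eta_{j-1})(\mu+\eta_j\eta_{j-1})\ge\eta_{j-1}(\mu+v_j)$. Since $\sin^2x\le-\log\cos^2x\le\tan^2x$,
\[
\frac{\mu T}{4v_N}\le S\le\frac{\mu T}{v_0}.
\]
By~\eqref{eq:terminal}, the mode contributes $\frac12[\beta(e^S-1)-S]=\frac12(\beta-1)S+o(T)$ to the right side. In the VE setting $\beta-1=\mu/v_N$, and in the VP setting $\beta-1=(\mu-1)/(1+v_N)\le\mu/v_N$. The contribution is therefore at most $\big(\mu^2/(2v_0v_N)+o(1)\big)T$ in both settings, and at least $\big(\mu^2/(8v_N^2)+o(1)\big)T$ in the VE setting. Comparing these coefficients with $\frac14$ proves both claims.
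\end{proof}

\end{document}
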